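# Tight Regret Bounds for Follow the Perturbed Leader in Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial combinatorial semi-bandits, for one agent and for a network of stochastically activated agents. Actions are binary vectors of length $k$ with at most $m$ ones. Follow the Perturbed Leader (FTPL) is the standard way to learn in this setting from a linear optimization oracle. Its best known regret on general decision sets, of order $m\sqrt{kT}$ up to a logarithmic factor (Neu and Bartók, 2013), exceeds the minimax rate $\sqrt{mkT}$ by a factor $\sqrt m$.

We show that the correct exponent of $m$ for FTPL is $3/4$. We give an FTPL algorithm with regret $O(m^{3/4}\sqrt{kT\log k})$ on every decision set and at every horizon. Its cooperative version improves the leading term in the bound of Della Vecchia and Cesari (2021) by a factor of at least $k^{1/4}$, without knowing the independence number of the network. We then construct a decision set on which, at long horizons, an adaptive environment forces regret $\Omega(m^{3/4}\sqrt{kT}/\log^{1/4}k)$ for every perturbation distribution and every deterministic schedule of learning rates. The distribution may be heavy-tailed, correlated, and tailored to the decision set.

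## 1 Introduction

In routing, ranking and matching, the number of decisions is exponential, yet a linear cost can be minimized quickly. FTPL turns such an offline solver into an online learner by calling it on randomly perturbed loss estimates. This simplicity led Della Vecchia and Cesari (2021) to use it in networks, where each agent maintains its own model and talks only to its neighbors. Their aim was to combine low computational cost with minimax regret. A polynomial gap remained, and part of it is already present with a single agent. This paper determines how much of that gap is inherent in FTPL.

At time $t$, each agent $v$ in a random set $\mathcal S_t$ plays an action $x_t(v)\in\mathcal A\subset\{0,1\}^k$ with at most $m$ ones. It observes the selected components of a loss vector $\ell_t\in[0,1]^k$. Performance is measured by

$$R_T=\max_{a\in\mathcal A}\mathbb E\Bigg[\sum_{t=1}^T\sum_{v\in\mathcal S_t}\langle x_t(v)-a,\ell_t\rangle\Bigg].\tag{1}$$

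For one agent, $m\ge C\log k$ and $T\ge k^C$, we prove that the best worst-case regret attainable by FTPL lies between

$$c\,\frac{m^{3/4}\sqrt{kT}}{\log^{1/4}(2k/m)}\qquad\text{and}\qquad C\,m^{3/4}\sqrt{kT\log k}.$$

The upper bound (Theorem 1) rests on a perturbation under which the log-probability of selecting any component is $O(\sqrt{\log k})$-Lipschitz in the *Euclidean* norm. The earlier analyses use the $\ell_1$ norm, which loses a factor $\sqrt m$ on an $m$-sparse estimate. On a network with independence number $\alpha_1$ and total activation probability $Q$, the leading term of our bound is at most

$$Q\sqrt{m^{3/2}\,T\log k\,\big(k\alpha_1/Q+\sqrt{mk}\big)},$$

compared with $Q\sqrt{mkT\log k\,(k\alpha_1/Q+m)}$ for Coop-FTPL. The agents need not know $\alpha_1$, $Q$ or $T$. Della Vecchia and Cesari posed the removal of $\alpha_1$ from the tuning as an open problem.

The lower bound (Theorem 2) makes no assumption on the perturbation distribution. Its environment reacts to the learner's past loss estimates. For independent log-concave perturbations, we obtain the same exponent with an oblivious environment (Proposition 2).

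## 2 Related work

FTPL is due to Hannan (1957) and Kalai and Vempala (2005). Audibert et al. (2014) showed that Online Stochastic Mirror Descent (OSMD) attains the minimax semi-bandit rate $\sqrt{mkT}$. OSMD solves a convex program over the convex hull of $\mathcal A$ in each round. With only an optimization oracle this is possible in polynomial time (Grötschel et al., 1988), but expensive. Neu and Bartók (2013, 2016) introduced Geometric Resampling and proved the bound $O(m\sqrt{kT\log(ek/m)})$ for FTPL. To our knowledge, its dependence on $m$ has not been improved for general decision sets.

On special decision sets, heavy-tailed perturbations are minimax optimal or nearly so. This is known for multi-armed bandits (Honda et al., 2023), for $m$-sets (Zhan et al., 2025; Chen et al., 2026), and for matroids (Chen and Honda, 2026). Theorem 2 shows that these results cannot extend even to unions of polynomially many matroids.

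Cohen and Hazan (2015) studied Gaussian perturbations with full information and proved a lower bound for a class of log-concave perturbations. Theirs is the closest earlier lower bound, and we follow its division into large and small perturbations. Kim and Tewari (2019) and Wei (2026) showed that fixed perturbations cannot reproduce certain regularizers or stability inequalities, which does not by itself bound the regret. Wei (2026) also obtained $\sqrt T$ regret in linear bandits using perturbations with data-dependent covariance.

Our analysis uses the smoothing view of FTPL (Abernethy et al., 2014), the Gaussian level-1 inequality (see O'Donnell, 2014), and the hyperbolic cosine argument of Pinelis (1994).

Cooperation on networks was studied by Cesa-Bianchi et al. (2019) for bandits, and by Cesa-Bianchi et al. (2020) for full information with stochastic activations. Cesa-Bianchi et al. (2024) tuned exponential weights without knowing the network, using explicit selection probabilities, which FTPL does not provide. Our estimator is a continuous-time variant of the cooperative resampling of Della Vecchia and Cesari (2021).

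## 3 Cooperative semi-bandit setting

The agents are the vertices of an undirected graph with independence number $\alpha_1$. The neighborhood $\mathcal N(v)$ includes $v$. Agent $v$ knows its activation probability $q(v)$, and $Q=\sum_vq(v)$. We assume $k\ge2$. Without loss of generality, every $q(v)$ is positive and every component belongs to some action.

In each round $t$:

1. the environment chooses $\ell_t\in[0,1]^k$;
2. each agent $v$ joins $\mathcal S_t$ with probability $q(v)$, independently of everything else;
3. each $w\in\mathcal S_t$ plays $x_t(w)$, and all of $\mathcal N(w)$ observes $f_t(i,w)=x_t(i,w)\ell_t(i)$ for every $i$;
4. each agent with an active neighbor may request local information from its neighbors.

We write $\mathbb E_t$ for expectation given the history before round $t$, including the agents' past random draws. An *adaptive* environment chooses $\ell_t$ as a function of this history. An *oblivious* one fixes all losses in advance. The *single-agent* case is one vertex with $q=1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

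We use one known fact about graphs (Alon et al., 2017, Lemma 10). For any positive weights $\omega(v)$,

$$\sum_v\frac{\omega(v)}{\sum_{w\in\mathcal N(v)}\omega(w)}\le\alpha_1.\tag{2}$$

## 4 Coop-FTPL+ and upper bound

### 4.1 The algorithm

Let $h(y)\in\arg\max_{a\in\mathcal A}\langle a,y\rangle$ be the oracle's answer. Our perturbation is Gaussian with a small heavy-tailed component:

$$\zeta=(1-k^{-2})\,N(0,I_k)+k^{-2}\zeta',\qquad \zeta'(z)=\prod_{i=1}^k\frac1{3k}\Big(1+\frac{|z_i|}{3k}\Big)^{-3}.$$

Set

$$\Lambda=\sqrt{8\log(100k^4)},\qquad \kappa=\min\{2m,\sqrt k\},\qquad \sigma_0=12\Lambda k/\sqrt m .$$

Agent $v$ keeps a cumulative estimate $\widehat L_{t-1}(v)$, initially zero, and a scale $\sigma_t(v)$, which is the inverse learning rate. A *sample* of $v$ is $h(\sigma_t(v)Z-\widehat L_{t-1}(v))$ for a fresh $Z\sim\zeta$. Let $B_t(v)$ indicate that $\mathcal N(v)$ contains an active agent, and let $\pi(v)=1-\prod_{w\in\mathcal N(v)}(1-q(w))$ be its mean.

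> **Algorithm 1 (Coop-FTPL+, agent $v$).** Start with $\sigma_1(v)=\sigma_0+1/\pi(v)$. In round $t$:
> 1. Draw a sample $x_t(v)$, and play it if active.
> 2. If $B_t(v)=1$, obtain weights $K_t(i,v)$ from Algorithm 2 with cap $\beta_t(v)=\lfloor\sigma_t(v)/(\Lambda\sqrt{2m})\rfloor$.
> 3. Add $\widehat\ell_t(i,v)=K_t(i,v)\sum_{w\in\mathcal N(v)\cap\mathcal S_t}f_t(i,w)$ to the cumulative estimate.
> 4. Set $\sigma_{t+1}(v)^2=\sigma_t(v)^2+Y_t(v)$, where $Y_t(v)=\kappa+\dfrac{B_t(v)}{\pi(v)\sqrt m}\sum_ix_t(i,v)K_t(i,v)$.

> **Algorithm 2 (Poisson resampling).** Each $w\in\mathcal N(v)$ simulates a Poisson process of rate $q(w)$ on $[0,\beta_t(v)]$ and draws a fresh sample of its own at every arrival. For each $i$, it reports the first arrival time whose sample contains $i$, or $\beta_t(v)$ if there is none. The weight $K_t(i,v)$ is the smallest reported time.

Agent $v$ learns $\pi(v)$ at its first exchange. Before that, its cumulative estimate is zero, so its samples do not depend on the scale.

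We also consider a *tuned* version, with the constant scale

$$\sigma=\sigma_0+\sqrt{T\big(\kappa+k\alpha_1/(Q\sqrt m)\big)}.$$

A single agent may replace Algorithm 2 by Geometric Resampling. Then $K_t(i)$ is the index of the first fresh sample containing $i$, capped at $\beta_t$.

### 4.2 Euclidean stability

Define $\Phi(\theta)=\mathbb E\max_{a\in\mathcal A}\langle a,\theta+Z\rangle$. This function is convex and twice continuously differentiable. Its gradient is $p(\theta)=\mathbb E\,h(\theta+Z)$, and differentiating the density gives

$$\nabla p_i(\theta)=-\int h_i(\theta+z)\,\nabla\zeta(z)\,dz.$$

Also, $\Phi(0)\le m\,\mathbb E\|Z\|_\infty\le m(\sqrt{2\log 2k}+3)\le2m\Lambda$.

**Lemma 1.** *For all $\theta$ and $i$, we have $\|\nabla p_i(\theta)\|_2\le\Lambda p_i(\theta)$ and $\|\nabla p_i(\theta)\|_1\le2m\Lambda p_i(\theta)$.*

*Proof.* Write $p_i=(1-k^{-2})P+k^{-2}P'$, where $P$ and $P'$ are the probabilities of selecting $i$ under $G\sim N(0,I_k)$ and $Z'\sim\zeta'$. Since $\|\nabla\log\zeta'\|_2\le1$, we have $\|\nabla P'\|_2\le P'$.

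For the Gaussian part, $\nabla P=P\,\mathbb E[G\mid h_i(\theta+G)=1]$. For a unit vector $y$ and $s>0$, Jensen's inequality gives $\exp(s\langle\nabla P,y\rangle/P)\le e^{s^2/2}/P$. Optimizing over $s$ and $y$ yields the level-1 inequality

$$\|\nabla P\|_2\le P\sqrt{2\log(1/P)}.\tag{3}$$

If $P\ge(100k^4)^{-4}$, the first claim follows.

For smaller $P$ we use the heavy tails. Let $D=\max_a\langle a,\theta\rangle-\max_{a:a_i=1}\langle a,\theta\rangle$. Selecting $i$ requires $\|z\|_1\ge D$, so

$$P\le\frac{\mathbb E(3k+\|G\|_1)^4}{(3k+D)^4}\le\frac{(5k)^4}{(3k+D)^4}.$$

Conversely, $i$ is selected whenever $z_i>D+\sum_{j\ne i}|z_j|$. Since $\mathbb E|Z'_j|=3k$, the sum is at most $6k^2$ with probability at least $1/2$. Hence $P'\ge\frac14(3k+D)^{-2}$, and therefore $\sqrt P\le100k^4p_i$.

When $P<(100k^4)^{-4}$, inequality (3) now gives $\|\nabla P\|_2\le2P^{3/4}\le2p_i$. Thus $\|\nabla p_i\|_2\le3p_i\le\Lambda p_i$.

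For the second claim, note that raising coordinate $i$ can change the almost surely unique maximizer only from an action without $i$ to an action with $i$. Such a change affects at most $2m$ components. So $\sum_j|\partial_ip_j|\le2m\,\partial_ip_i$, and the symmetry of the Hessian completes the proof. ∎

**Lemma 2.** *If $u$ has at most $n$ nonzero entries, then for all $\theta$ and $y$,*

$$u^\top\nabla^2\Phi(\theta+y)\,u\le\Lambda e^{\Lambda\|y\|_2}\min\{\sqrt n,2m\}\sum_ip_i(\theta)u_i^2 .$$

*Proof.* Let $H=\nabla^2\Phi(\theta+y)$. From $|u_iu_j|\le(u_i^2+u_j^2)/2$ we get

$$u^\top Hu\le\sum_iu_i^2\sum_{j:u_j\ne0}|H_{ij}|.$$

By Cauchy–Schwarz and Lemma 1, the inner sum is at most $\min\{\sqrt n,2m\}\Lambda p_i(\theta+y)$. Lemma 1 also shows that $\log p_i$ is $\Lambda$-Lipschitz. ∎

### 4.3 The estimator

Fix $t$ and $v$, and drop them from the notation where possible. Let $p_t(w)=\mathbb E_t\,x_t(w)$, and put

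$$\theta=-\widehat L_{t-1}/\sigma,\qquad p=p(\theta)=p_t(v),\qquad \lambda_i=\sum_{w\in\mathcal N(v)}q(w)p_t(i,w),\qquad\mu_i=\min\{\beta,1/\lambda_i\}.$$

In the analysis, we regard the weights as drawn in every round.

**Lemma 3.** *Given the history, the weights $K_i\le\beta$ are independent of the activations and of the samples $x_t(w)$. They satisfy*

$$1-e^{-\beta\lambda_i}\le\lambda_i\mathbb E_tK_i\le1,\qquad\mathbb E_t(\lambda_iK_i)^n\le n!\quad(n\ge1).$$

*In particular, $\mathbb E_tK_i\ge\mu_i/2$ and $0\le\ell_t(i)-\mathbb E_t\widehat\ell_t(i)\le\mu_i/\beta$.*

*Proof.* By thinning and superposition of Poisson processes, $K_i$ is an exponential variable of rate $\lambda_i$ capped at $\beta$. This gives the displayed bounds.

Under Geometric Resampling, $K_i=\min\{G,\beta\}$ with $G$ geometric of parameter $\lambda_i$. Then $\lambda_i\mathbb E_tK_i=1-(1-\lambda_i)^\beta$, and $\mathbb E[G(G+1)\cdots(G+n-1)]=n!/\lambda_i^n$, so the same bounds hold.

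Finally, use $\mathbb E_t\widehat\ell_t(i)=\ell_t(i)\lambda_i\mathbb E_tK_i$, together with $1-e^{-x}\ge\frac12\min\{1,x\}$ and $e^{-x}\le\min\{1,1/x\}$. ∎

Let $D_t=\Phi(\theta-\widehat\ell_t/\sigma)-\Phi(\theta)+\langle p,\widehat\ell_t/\sigma\rangle$. When many neighbors are active, $\widehat\ell_t$ need not be sparse. Given the weights, however, it is a sum of independent sparse vectors, and this is enough.

**Lemma 4.** *If $\sigma\ge\sigma_0$, then*

$$\sigma\,\mathbb E_tD_t\le\frac{C\Lambda}{\sigma}\Big(\sqrt m\sum_ip_i\mu_i+m\kappa\Big).$$

The proof is in Appendix A.

### 4.4 Analysis

**Theorem 1.** *For every decision set, network, horizon and adaptive environment, Algorithm 1 and its tuned version satisfy*

$$R_T\le CQ\sqrt{m^{3/2}\,T\log k\,\Big(\frac{k\alpha_1}Q+\kappa\sqrt m\Big)}+CQk\sqrt m\log k .$$

*For a single agent, $R_T\le C\,m^{3/4}\sqrt{kT\log k}$.*

*Proof.* Activations are independent of the history, so $R_T=\max_a\sum_vq(v)R_T(a,v)$, where

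$$R_T(a,v)=\mathbb E\sum_t\langle p_t(v)-a,\ell_t\rangle.$$

Fix $a$ and $v$, and set $\Psi_\sigma(L)=\mathbb E\max_{a'}\langle a',\sigma Z-L\rangle$. By the definition of $D_t$,

$$\langle p_t,\widehat\ell_t\rangle=\Psi_{\sigma_t}(\widehat L_{t-1})-\Psi_{\sigma_t}(\widehat L_t)+\sigma_tD_t .$$

For $\sigma'\ge\sigma$ we have $\Psi_{\sigma'}-\Psi_\sigma\le(\sigma'-\sigma)\Phi(0)$. Since $Z$ is centered, $\Psi_\sigma(L)\ge-\langle a,L\rangle$. Summing over $t$ gives

$$R_T(a,v)\le\underbrace{2m\Lambda\,\mathbb E\sigma_T}_{\rm(I)}+\underbrace{\mathbb E\sum_t\sigma_tD_t}_{\rm(II)}+\underbrace{\mathbb E\sum_t\langle p_t-a,\ell_t-\widehat\ell_t\rangle}_{\rm(III)} .$$

Lemma 4 bounds (II). By Lemma 3, round $t$ contributes at most $\beta^{-1}\sum_ip_i\mu_i\le C\Lambda\sqrt m\,\sigma_t^{-1}\sum_ip_i\mu_i$ to (III). The same lemma gives

$$\kappa+\frac1{2\sqrt m}\sum_ip_i\mu_i\le\mathbb E_tY_t\le\kappa+\frac1{\sqrt m}\sum_i\frac{p_i}{\lambda_i}.\tag{4}$$

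Using the left inequality,

$$R_T(a,v)\le Cm\Lambda\,\mathbb E\Big[\sigma_T+\sum_tY_t/\sigma_t\Big].\tag{5}$$

Using the right inequality, and applying (2) to $\omega(v)=q(v)p_t(i,v)$ for each $i$,

$$\sum_vq(v)\,\mathbb E_tY_t(v)\le Q\kappa+k\alpha_1/\sqrt m.\tag{6}$$

For the tuned version, (5) and (6) give the first claim directly.

For Algorithm 1, we have $Y_t\le\sigma_0+\sigma_t/\pi(v)\le\sigma_t^2$. Hence $Y_t/\sigma_t\le(1+\sqrt2)(\sigma_{t+1}-\sigma_t)$, and (5) is at most $Cm\Lambda\,\mathbb E\sigma_{T+1}$. Moreover, $1/\pi(v)\le1+1/\sum_{w\in\mathcal N(v)}q(w)$, so (2) gives $\sum_vq(v)/\pi(v)\le Q+\alpha_1$. By Jensen's inequality and (6),

$$R_T\le Cm\Lambda\Big(Q\sigma_0+\alpha_1+Q\sqrt{T\big(\kappa+k\alpha_1/(Q\sqrt m)\big)}\Big).$$

Since $R_T\le mQT$, the term $m\Lambda\alpha_1$ can be replaced by $\min\{m\Lambda\alpha_1,mQT\}\le m\sqrt{\Lambda\alpha_1QT}$. The last term dominates this, which proves the first claim.

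For a single agent, use $\kappa\sqrt m\le k$ and $\min\{mT,\,k\sqrt m\log k\}\le m^{3/4}\sqrt{kT\log k}$. ∎

The computational guarantees of the earlier FTPL algorithms are retained.

**Proposition 1.** *A single agent using Geometric Resampling makes at most $k+1$ oracle calls per round in expectation. In the tuned network version, agent $w$ makes at most $T(1+q(w)\beta)$ calls in expectation, which grows as $T^{3/2}$.*

*Proof.* A single agent needs $K_i$ only when $x_t(i)=1$, and $\mathbb E_t\sum_ix_t(i)K_i\le k$. In a network, one simulated Poisson process per round serves all the requests sent to $w$. ∎

## 5 Lower bound

We now consider a single agent. An *FTPL algorithm* consists of a Borel probability measure $\zeta$ on $\mathbb R^k$, deterministic scales $\sigma_1,\dots,\sigma_T>0$, and weights $K_t(i)\ge0$. With any tie-breaking rule, it plays and estimates as follows:

$$x_t\in\arg\max_{a\in\mathcal A}\langle a,\sigma_tZ_t-\widehat L_{t-1}\rangle,\qquad \widehat\ell_t(i)=\ell_t(i)x_t(i)K_t(i),$$

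where $Z_t\sim\zeta$ is fresh. Given the history, $K_t$ is independent of $(Z_t,x_t)$. Writing $p=p_t(i)=\mathbb E_tx_t(i)$, we require

$$p\,\mathbb E_tK_t(i)\le1,\qquad\mathbb E_t\big(pK_t(i)\big)^4\le24,\qquad p\,\mathbb E_tK_t(i)\ge1-\tfrac1T\ \text{ whenever }p\ge k^{-2}.\tag{7}$$

Exact importance weights satisfy (7). By Lemma 3, so do geometric and Poisson resampling with any cap $\beta\ge k^2\log T$, including $\beta=\infty$. For the horizons below, the class therefore contains the algorithm of Neu and Bartók (2013), Coop-FTPL, and the tuned version of Algorithm 1.

**Theorem 2.** *There are absolute constants $c,C_0>0$ with the following property. If $C_0\log k\le m\le k$, there is a decision set $\mathcal A\subset\{0,1\}^k$, with at most $m$ ones per action, such that for every $T\ge k^{C_0}$ and every FTPL algorithm, some adaptive environment forces*

$$R_T\ge c\,\frac{m^{3/4}\sqrt{kT}}{\log^{1/4}(2k/m)} .$$

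The environment uses only the learner's past actions and weights. With exact importance weights, the past actions suffice.

The idea is as follows. A perturbation of width $\tau$ per component costs $m\tau$ when the learner has to find a fixed target. On a suitable family of $k/m$ nearly disjoint actions, the same perturbation creates differences of only $\tau\sqrt m$. The learner then overreacts to its own estimation noise, which costs $k\sqrt m\,T/\tau$. Balancing the two costs gives the exponent $3/4$.

### 5.1 The decision set

Let $g_0=220000$. Take $r$ to be the largest multiple of $4$ such that $b=100r\le\min\{m-1,k/(3g_0)\}$. Put

$$g=\lfloor k/(3b)\rfloor,\qquad d=gb,\qquad\delta=\sqrt{b\log(6g)}.$$

Then $g\ge g_0$, $b=\Theta(m)$, $d=\Theta(k)$ and $2d+1\le k$. By taking $C_0$ large, we make $b/\log k$ as large as needed, and any quantity of the form $k^{O(1)}/\sqrt T$ as small as needed.

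For a partition $G_1,\dots,G_g$ of $[d]$ into *blocks* of size $b$, define

$$\operatorname{disc}(U)=\max_j\big||U\cap G_j|-|U|/g\big|.$$

**Lemma 5.** *There are $d$ partitions whose discrepancies satisfy $\frac1d\sum_{s=1}^d\operatorname{disc}_s(U)\le\delta$ for every $U\subset[d]$.*

*Proof.* For a uniformly random $b$-subset $G$, Hoeffding's (1963) inequality for sampling without replacement gives

$$\mathbb P\big(\big||U\cap G|-|U|/g\big|\ge x\big)\le2e^{-2x^2/b}.\tag{8}$$

So a random partition satisfies $\mathbb E\exp(\operatorname{disc}(U)^2/b)\le3g$. For $d$ independent partitions,

$$\mathbb E\sum_U\exp\Big(\sum_s\operatorname{disc}_s(U)^2/b\Big)\le(6g)^d.$$

Some realization therefore has $\sum_s\operatorname{disc}_s(U)^2\le d\delta^2$ for all $U$. Cauchy–Schwarz finishes the proof. ∎

We use the $d$ *main* components $[d]$ and $d+1$ further components, called *tags* and labeled $0,\dots,d$. An action consists of one tag and a $b$-subset $S\subset[d]$:

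- With tag $0$, the set $S$ is arbitrary.
- With tag $s\ge1$, we require $|S\setminus G|\le r$ for some block $G$ of partition $s$.

The $r$ free choices absorb extreme values of the perturbation. For each block $G$, the admissible sets are the bases of a matroid with rank function $\min\{b,|U|,|U\cap G|+r\}$. In particular, linear optimization over $\mathcal A$ takes polynomial time.

### 5.2 Wide and narrow perturbations

For $z\in\mathbb R^k$, let $z^+$ be the $r$-th largest main coordinate, and let $z^-$ be the $(gr/2+1)$-th smallest. Let $\Delta$ be a median of $Z^+-Z^-$ under $\zeta$.

**Lemma 6.** *Let $\tau$ be a positive integer. If $\sigma_t\Delta>4\tau$ in at least $\tau$ rounds, some oblivious environment forces $R_T\ge r\tau/32$. This uses only the first condition in (7), and it also holds when the decision set is the family of all $b$-subsets of $[d]$.*

*Proof.* Draw a uniformly random $b$-subset $S^*$. In $\tau$ of the given rounds, assign loss $1$ to all main components outside $S^*$. All other losses are zero. The action $S^*$ with tag $0$ has no loss, and $\mathbb E[\widehat L_t(i)\mid S^*]\le\tau$ for all $i$ and $t$.

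Fix one of these rounds, and condition on $Z_t=z$ with $z^+-z^-\ge\Delta$. Let $U^+$ index the $r$ largest main coordinates of $z$, and let $U^-$ index the $gr/2$ smallest. By (8), with probability at least $7/8$,

$$|S^*\cap U^+|\le r/4,\qquad|S^*\cap U^-|\ge r/4,\qquad|S^*\cap G|\le b/2\ \text{ for all $dg$ blocks }G.$$

By two applications of Markov's inequality, with probability at least $1/2$, at most $r/2$ members of $U^+$ have $\widehat L_{t-1}(i)>4\tau$.

When both events hold, at least $r/4$ components outside $S^*$ have perturbed value strictly above $\sigma_tz^-$. At least $r/4$ components of $S^*$ have perturbed value at most $\sigma_tz^-$. An optimal action with tag $0$ contains all of the former or none of the latter, so it loses at least $r/4$. An action with another tag loses at least $b/2-r$.

The expected loss in this round is thus at least $\frac12\cdot\frac38\cdot\frac r4$. Sum over the $\tau$ rounds and fix the worst $S^*$. ∎

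Write $z(S)=\sum_{i\in S}z_i$. Let $F_{s,j}(z)$ be the maximum of $z(S)$ over the sets admissible for block $j$ of partition $s$.

**Lemma 7.** *There are a tag $s\ge1$ and a set $\mathcal E$ with $\zeta(\mathcal E)\ge1/4$ such that*

$$\max_jF_{s,j}(z)-\min_jF_{s,j}(z)\le8\delta\Delta\qquad\text{for all }z\in\mathcal E.$$

*Proof.* Fix $z$ with $z^+-z^-\le\Delta$, and let $U_x=\{i\in[d]:z_i\ge x\}$. A greedy basis meets every $U_x$ in a set of full rank. Hence

$$F_{s,j}(z)-F_{s,j'}(z)=\int_{\mathbb R}\big(\operatorname{rank}_{s,j}(U_x)-\operatorname{rank}_{s,j'}(U_x)\big)\,dx .$$

We bound the integrand in three ranges.

- For $x>z^+$, both ranks equal $|U_x|$.
- For $x\le z^-$, both ranks equal $b$, provided that $\operatorname{disc}_s(U_{z^-})\le r/2$. Indeed, $U_x$ then contains at least $b-r$ members of every block.
- In between, the integrand is at most $2\operatorname{disc}_s(U_x)$.

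By Lemma 5 and Markov's inequality, the proviso fails for at most a fraction $2\delta/r\le1/4$ of the tags. Likewise, $\int_{z^-}^{z^+}2\operatorname{disc}_s(U_x)\,dx>8\delta\Delta$ for at most a quarter of them. So at least half of the tags work for this $z$. Averaging over $z$ proves the lemma. ∎

### 5.3 Proof of Theorem 2

Set $\tau=\lceil\sqrt{gbT/\delta}\rceil$. It suffices to prove $R_T\ge cb\tau$.

By Lemma 6, we may assume that $T'\ge T/2$ rounds have $\sigma_t\Delta\le4\tau$. In all other rounds we assign zero losses, which leaves the estimates unchanged. We renumber the $T'$ remaining rounds consecutively. Take $s$ and $\mathcal E$ from Lemma 7, let $G_1,\dots,G_g$ be partition $s$, and put $W=32\delta\tau$.

**Step 1: a comparator.** Consider pairs $(j,z)$ with $j$ uniform on $[g]$ and $z\sim\zeta$. Call a pair *live* if $z\in\mathcal E$, and assign to it a set $S_j(z)$ attaining $F_{s,j}(z)$.

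Suppose that the live pairs containing some remaining main component have total probability less than $1/(8d)$. Delete that component and kill those pairs. Repeat until no such component remains. The surviving live pairs have probability at least $1/8$.

Let $M$ be the set of remaining components, and let $\mathcal B$ be the family of subsets of $M$ admissible with tag $s$. For every pair that is not live, define $S_j(z)$ to be a maximizer of $z(S)$ over $\mathcal B$. Then, for all $j$, $z$ and $t$,

$$S_j(z)\in\mathcal B,\qquad\sigma_t\,z(S_j(z))\ge\max_{S\in\mathcal B}\sigma_t\,z(S)-W.\tag{9}$$

Define the vectors $\bar a_j=\mathbb E\,\mathbf 1_{S_j(Z)}$ and $u=\frac1g\sum_j\bar a_j$ in $\mathbb R^M$. Each has total mass $b$, and

$$u_i\ge\frac1{8d},\qquad\bar a_j\le gu,\qquad\sum_j\sum_{i\in G_j\cap M}\bar a_j(i)\ge\frac{g(b-r)}8\ge\frac d9.\tag{10}$$

Together with tag $s$, the vector $u$ is a convex combination of actions. So $R_T$ is at least the expected regret against it.

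Put $X_j(\theta)=\langle\bar a_j-u,\theta\rangle$ and $\|\theta\|_*=\frac1g\sum_j|X_j(\theta)|$. The $X_j$ sum to zero, so $\max_jX_j(\theta)\ge\frac12\|\theta\|_*$. Also, $\|\psi\|_*\le2\langle u,\psi\rangle$ whenever $\psi\ge0$.

**Step 2: the environment.** For an absolute constant $A\ge1$ chosen below, set

$$n=\lceil AW^2/(gb^2)\rceil,\qquad R_0=T'W/n.$$

Then $n=\Theta(A\delta T/b)$ and $R_0=\Theta(b\tau/A)$. If $C_0$ is large enough in terms of $A$, we have $g\le T/k\le n\le T'/4$ and $R_0\ge b$.

On the components in $M$, define

$$\theta_t=\tfrac{t-1}2\mathbf 1-\widehat L_{t-1},\qquad y_t=\tfrac12\mathbf 1+\theta_t/n .$$

Round $t$ is *running* if $\|\theta_{t'}\|_\infty\le n/(8b)$ for all $t'\le t$. A component $i\in M$ is *rare* if $p_t(i)<u_i/2$. In a running round, the environment assigns:

- loss $y_t(i)$ to each $i\in M$ that is not rare;
- loss $0$ to the rare components and to tag $s$;
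- loss $1$ to everything else.

In all later rounds, the losses are zero.

**Step 3: the regret of one round.** Call an action *regular* if it has tag $s$ and its main part lies in $\mathcal B$. In a running round, let $\varepsilon_t$ be the conditional probability of an irregular action, and let $e_t=\sum_{i\text{ rare}}u_iy_t(i)$. Set both to zero in the other rounds.

Let $\tilde\ell_t$ be the loss vector in which the rare components also receive $y_t(i)$. If $x_t$ is regular, its optimality and (9) give, for every $j$,

$$\langle x_t,\tilde\ell_t\rangle\ge\frac b2+\frac{\theta_t(S_j(Z_t))-W}n .$$

If $x_t$ is irregular, the left side is at least $b/2+3/8$, while the right side is at most $b/2+1/8$.

Passing from $\tilde\ell_t$ to $\ell_t$ increases the conditional regret against $u$ by $\sum_{i\text{ rare}}(u_i-p_t(i))y_t(i)\ge e_t/2$. The conditional regret of a running round is therefore at least

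$$\frac{\max_jX_j(\theta_t)-W}n+\frac{\varepsilon_t}4+\frac{e_t}2.\tag{11}$$

**Step 4: separating noise from bias.** In running rounds, define on $M$

$$\nu_t=\mathbb E_t\widehat\ell_t-\widehat\ell_t,\qquad\gamma_t=y_t-\mathbb E_t\widehat\ell_t,$$

and set both to zero afterwards. Components that are not rare have $p_t(i)\ge1/(16d)\ge k^{-2}$. Thus (7) gives

$$\gamma_t\ge0,\qquad\langle u,\gamma_t\rangle\le e_t+b/T.\tag{12}$$

Starting from $\xi_1=\psi_1=0$, let

$$\xi_{t+1}=(1-\tfrac1n)\xi_t+\nu_t,\qquad\psi_{t+1}=(1-\tfrac1n)\psi_t+\gamma_t .$$

Then $\theta_t=\xi_t+\psi_t$, up to and including the first round that is not running. In running rounds,

$$\max_jX_j(\theta_t)\ge\tfrac18\|\theta_t\|_*\ge\tfrac18\|\xi_t\|_*-\tfrac14\langle u,\psi_t\rangle .$$

By (12), $\sum_t\langle u,\psi_t\rangle\le n(\sum_te_t+b)$. Summing (11), we obtain

$$R_T\ge\frac1{8n}\,\mathbb E\sum_{t\text{ running}}\|\xi_t\|_*+\frac14\,\mathbb E\sum_t(\varepsilon_t+e_t)-R_0-\frac b4.\tag{13}$$

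The next lemma says that the estimation noise is large unless the second term is large. It is a moment computation, given in Appendix B.

**Lemma 8.** *There is an absolute constant $c_1>0$, independent of $A$, such that if $\mathbb E\sum_t(\varepsilon_t+e_t)\le9R_0$, then*

$$\mathbb E\sum_{t\text{ running}}\|\xi_t\|_*\ge c_1T'b\sqrt{gn}.$$

Choose $A$ with $c_1\sqrt A\ge32$, and suppose that $R_T\le R_0$. Then (13) implies the hypothesis of Lemma 8. Since $b\sqrt{gn}\ge\sqrt A\,W$, the first term of (13) is at least $4R_0$. This gives $R_T>R_0$, a contradiction. Hence $R_T>R_0\ge cb\tau$. ∎

### 5.4 Oblivious environments

For the classical light-tailed perturbations, including the exponential, Laplace, Gaussian and Gumbel distributions, adaptivity is not needed.

**Proposition 2.** *Let $m,k,T$ be as in Theorem 2. Fix a perturbation with i.i.d. coordinates having a log-concave density, and fix deterministic scales. Use exact importance weights, or Geometric Resampling with any cap. Then some decision set and some oblivious environment force*

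$$R_T\ge c\,m^{3/4}\sqrt{kT/\log(kT)}.$$

The proof is in Appendix C. Suppose that only the agents of a maximum independent set are active, and that they are always active. Then Coop-FTPL runs $\alpha_1=Q$ independent copies of the single-agent algorithm, and this bound is multiplied by $\alpha_1$. This matches the leading term of Theorem 1 up to logarithmic factors.

## 6 Conclusions and open problems

Up to a factor $\log^{3/4}k$, the best worst-case semi-bandit regret of FTPL at long horizons is $m^{3/4}\sqrt{kT}$. Of the factor $\sqrt m$ that separated its known guarantee from the minimax rate, $m^{1/4}$ can be removed and $m^{1/4}$ cannot. The improvement carries over to networks without knowledge of the independence number.

Theorem 2 concerns FTPL as defined in Section 5, and not all oracle-based algorithms. It leaves open whether data-dependent scales or covariances, such as those of Wei (2026), can reach the minimax rate at a similar cost. We also do not know whether Theorem 2 holds for every distribution when the environment is oblivious. Finally, each agent in Algorithm 1 still needs its own activation probability.

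## Appendix A. Proof of Lemma 4

Condition on the history and on the weights. Put $c_i=\ell_t(i)K_i/\sigma$, and let $X_w=\mathbb I\{w\in\mathcal S_t\}\,x_t(w)$ for $w\in\mathcal N(v)$. With $\circ$ denoting the entrywise product,

$$u:=\widehat\ell_t/\sigma=c\circ\sum_wX_w,\qquad\bar u:=\mathbb Eu=c\circ\lambda .$$

We split the divergence as

$$\mathbb ED_t=\big[\Phi(\theta-\bar u)-\Phi(\theta)+\langle p,\bar u\rangle\big]+\big[\mathbb E\Phi(\theta-u)-\Phi(\theta-\bar u)\big].$$

By Taylor's theorem and Lemma 2, the first bracket is at most $\Lambda\kappa e^{\Lambda\|\bar u\|_2}\sum_ip_i\lambda_i^2c_i^2$.

For the second bracket, take independent copies $X'_w$ and put $V_w=c\circ(X'_w-X_w)$. These vectors are independent, centered and $2m$-sparse. They satisfy

$$\|V_w\|_2\le\sqrt{2m}\,\beta/\sigma\le1/\Lambda,\qquad\sum_w\mathbb EV_w(i)^2\le2\lambda_ic_i^2 .$$

Jensen's inequality gives $\mathbb E\Phi(\theta-u)\le\mathbb E\Phi(\theta-\bar u+\sum_wV_w)$.

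Order the neighbors, and let $S_j=V_1+\dots+V_j$. The function $\phi(x)=\cosh(\Lambda\|x\|_2)$ satisfies $\nabla^2\phi\preceq\Lambda^2\phi I$ and $\phi(x+y)\le e^{\Lambda\|y\|_2}\phi(x)$. So

$$\mathbb E\phi(S_j)\le\big(1+\tfrac e2\Lambda^2\mathbb E\|V_j\|_2^2\big)\,\mathbb E\phi(S_{j-1}),$$

and hence $\mathbb Ee^{\Lambda\|S_j\|_2}\le2\exp(e\Lambda^2\sum_i\lambda_ic_i^2)$.

Now add the $V_j$ one at a time. The linear terms have mean zero, so Lemma 2 gives

$$\mathbb E\big[\Phi(\theta-\bar u+S_j)-\Phi(\theta-\bar u+S_{j-1})\big]\le C\Lambda\sqrt m\,e^{\Lambda\|\bar u\|_2}\,\mathbb Ee^{\Lambda\|S_{j-1}\|_2}\sum_ip_i\,\mathbb EV_j(i)^2 .$$

Summing over $j$ and adding the first bracket, we get

$$\mathbb E_t[D_t\mid K]\le\frac{C\Lambda\,\Xi}{\sigma^2}\sum_ip_i\big(\sqrt m\,\lambda_i+\kappa\lambda_i^2\big)K_i^2,\qquad\Xi=\exp\Big(\Lambda\|\bar u\|_2+e\Lambda^2\sum_i\lambda_ic_i^2\Big).$$

It remains to average over the weights. Let $J^2=\frac1k\sum_i\lambda_i^2K_i^2$. Then $\|\bar u\|_2\le\sqrt kJ/\sigma$ and $\sum_i\lambda_ic_i^2\le\beta kJ/\sigma^2$. Therefore

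$$\log\Xi\le\frac{3\Lambda kJ}{\sigma\sqrt m}\le\frac J4.$$

The function $x\mapsto\cosh\sqrt x$ is convex, so the moment bounds of Lemma 3 give

$$\mathbb E_t\Xi^2\le2\,\mathbb E_t\cosh(J/2)\le2\max_i\mathbb E_t\cosh(\lambda_iK_i/2)\le8/3 .$$

Also $\mathbb E_tK_i^4\le24\mu_i^4$, so Cauchy–Schwarz yields $\mathbb E_t[\Xi K_i^2]\le8\mu_i^2$. The lemma follows from $\lambda_i\mu_i\le1$ and $\sum_ip_i\le m$. ∎

## Appendix B. Proof of Lemma 8

We use the Burkholder–Rosenthal inequality (Burkholder, 1973). For martingale differences $\eta_t$,

$$\mathbb E\Big(\sum_t\eta_t\Big)^4\le C\,\mathbb E\Big(\sum_t\mathbb E_t\eta_t^2\Big)^2+C\sum_t\mathbb E\eta_t^4.\tag{14}$$

We apply it to linear functions of $\xi_t=\sum_{t'<t}(1-1/n)^{t-1-t'}\nu_{t'}$, whose coefficients lie in $[0,1]$ and sum to at most $n$.

**Stopping is unlikely.** By (7), $\mathbb E_t\nu_t(i)^4\le Ck^6$. So (14) gives $\mathbb E\xi_t(i)^4\le Ck^6n^2$. Since $n\ge T/k$, a union bound yields

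$$\mathbb P\big(\max_t\|\xi_t\|_\infty>n/(16b)\big)\le k^{O(1)}/T.$$

By (10) and (12), $\max_t\|\psi_t\|_\infty\le8d(\sum_te_t+b)$. This has expectation at most $80dR_0\le k^{O(1)}\sqrt T$. By Markov's inequality, the probability $\rho$ that some round is not running is at most $k^{O(1)}/\sqrt T$.

**Upper bounds on moments.** Fix a running round. Only components that are not rare contribute to $\widehat\ell_t$ on $M$. For these, $\bar a_j(i)/p_t(i)\le2g$. Thus

$$H=\sum_{i\in M\text{ not rare}}\frac{\bar a_j(i)x_t(i)}{p_t(i)}$$

satisfies $H\le2gb$ and $\mathbb E_tH\le b$. Conditionally on $x_t$, Minkowski's inequality and (7) bound the fourth moment of $\langle\bar a_j,\widehat\ell_t\rangle$ by $24H^4$. The same argument applies to $u$, with $2$ in place of $2g$. Hence

$$\mathbb E_t\langle\bar a_j,\widehat\ell_t\rangle^2\le10gb^2,\qquad\mathbb E_t\langle\bar a_j,\widehat\ell_t\rangle^4\le192g^3b^4,$$

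$$\mathbb E_t\langle u,\widehat\ell_t\rangle^2\le10b^2,\qquad\mathbb E_t\langle u,\widehat\ell_t\rangle^4\le192b^4 .$$

Since $n\ge g$, inequality (14) gives

$$\mathbb EX_j(\xi_t)^4\le C(ngb^2)^2.\tag{15}$$

**A lower bound on the variance.** Call a running round *noisy* if $\varepsilon_t+e_t\le1/400$. Define $f_i=\bar a_j(i)$ for $i\in G_j\cap M$. By (10), (12) and $y_t\ge3/8$,

$$\mathbb E_t\langle f,\widehat\ell_t\rangle=\langle f,y_t-\gamma_t\rangle\ge d/24-g(e_t+b/T).$$

A regular action has at most $r$ main components outside one of the blocks $G_j$. An irregular action has $b$ main components in all. Given $x_t$, each term $f_i\widehat\ell_t(i)$ has mean at most $2g$. Discarding the terms outside that block, or all terms if the action is irregular, we find that in a noisy round

$$\mathbb E_t\max_j\langle\bar a_j,\widehat\ell_t\rangle\ge\frac d{24}-g\Big(e_t+\frac bT\Big)-2g(r+b\varepsilon_t)\ge\frac d{100}.$$

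Since $\mathbb E_t\langle\bar a_j,\widehat\ell_t\rangle\le b$ and $g\ge g_0$, it follows that

$$\frac1g\sum_j\mathbb E_tX_j(\nu_t)^2=\frac1g\sum_j\mathbb E_t\langle\bar a_j,\nu_t\rangle^2-\mathbb E_t\langle u,\nu_t\rangle^2\ge\frac{gb^2}{10^4}-11b^2\ge\frac{gb^2}{2\cdot10^4}.\tag{16}$$

**Conclusion.** The expected number of rounds that are not noisy is at most $\rho T'+3600R_0\le T'/4$. So, in expectation, at least $T'/2$ rounds $t'\le T'-n$ are noisy. Each such $\nu_{t'}$ enters the next $n$ values of $\xi_t$ with a coefficient of at least $1/e$.

Let $X=X_j(\xi_t)$, with $(t,j)$ uniform on $[T']\times[g]$ and independent of the process. Orthogonality of martingale differences and (16) give $\mathbb EX^2\ge c\,ngb^2$. By (15) and Hölder's inequality,

$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge c\,b\sqrt{gn}.$$

Rounds that are not running contribute at most $\sqrt{\rho\,\mathbb EX^2}\le C\sqrt\rho\;b\sqrt{gn}$, which is less than half of this lower bound. Multiplying by $T'$ proves the lemma. ∎

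## Appendix C. Proof of Proposition 2

Keep $b$, $g$ and $d$ from Section 5.1. All actions below have the same size, so we may normalize the coordinates of $Z$ to have mean zero and variance one. Such a log-concave variable has density at most $1$ and satisfies $\mathbb P(|Z_i|>x)\le e^{1-x}$ (Lovász and Vempala, 2007). Its quartiles are therefore at least $1/2$ apart, which implies $\Delta\ge1/2$.

Put $L=\log(2egT)$ and $\tau=\lceil(g\sqrt b\,T/L)^{1/2}\rceil$. It suffices to prove $R_T\ge cb\tau$. By Lemma 6, applied to the family of all $b$-subsets, we may assume that $T'\ge T/2$ rounds have $\sigma_t\le8\tau$. We use only these rounds.

Take $g$ disjoint blocks as the decision set. Components of block $1$ have loss $1/2$, and all others have loss $1$. Let $N_j$ count the plays of block $j$, and let $\widehat L_t(j)$ be the average cumulative estimate on that block. Then

$$R_T=\frac b2\sum_{j\ge2}\mathbb EN_j.$$

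We may assume $\mathbb E[T'-N_1]\le T'/20$, since otherwise $R_T\ge bT'/40$.

Let $\mathcal E_t$ be the event that, in each round up to $t$, the block averages of the scaled perturbation differ by at most $D=16\tau L/\sqrt b$. Sums of independent log-concave variables are log-concave, so the tail bound gives $\mathbb P(\mathcal E_{T'})\ge1/2$.

Fix $j\ge2$. Let $V_j$ count the rounds $t$ in which $\mathcal E_{t-1}$ holds and $\widehat L_{t-1}(j)\le\widehat L_{t-1}(1)+D$. On $\mathcal E_{T'}$, block $j$ is played only in such rounds. Each increment of $\widehat L(j)$ has conditional mean at most $1$, so

$$\mathbb EV_j\ge\mathbb E\big[\mathbb I_{\mathcal E_{T'}}\widehat L_{T'}(j)\big].$$

The weights are at least $1$, so each play of block $1$ raises $\widehat L(1)$ by at least $1/2$. Considering its last play shows that $\widehat L_{T'}(j)\ge(N_1-1)/2-D$ on $\mathcal E_{T'}$. Therefore

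$$\mathbb EV_j\ge\tfrac9{40}T'-D-1.$$

Conversely, consider a counted round in which $\mathcal E_t$ holds and block $1$ is played. There $|\widehat L_{t-1}(1)-\widehat L_{t-1}(j)|\le D$. This can happen at most $4D+1$ times between consecutive plays of $j$. Hence

$$V_j\le(N_j+1)(4D+1)+(T'-N_1)+1 .$$

Since $1\le D\le k^{O(1)}\sqrt{T\log T}$, the last two displays give $\mathbb EN_j\ge cT/D$. Thus $R_T\ge c\,bgT/D\ge c\,b\tau$. ∎
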